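# The Fisher distance between beta distributions has no closed form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which algebraic differential equations are satisfied by the Fisher–Rao distance between two beta distributions. Like any Riemannian distance, it solves an eikonal equation in each argument. We show that it solves nothing more: the derivatives left free by these two equations are algebraically independent, even over the field of all meromorphic functions of the four parameters. Consequently, neither the distance nor the exponential map can be built from arbitrary analytic functions of one variable by arithmetic operations, composition, quadratures and implicit equations. The metric also has no nontrivial Killing tensor, even locally. These results extend to Dirichlet distributions with $n$ parameters, for which analytic functions of $2n-3$ variables do not suffice.

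## 1. Introduction

The Fisher information turns a parametric statistical model into a Riemannian manifold (Rao, 1945), whose geodesic distance can be used to compare and average distributions. The cost of doing so depends on how explicitly this distance is known. Formulas exist for the univariate normal and categorical families and for several others (Atkinson and Mitchell, 1981; Miyamoto et al., 2024). The geodesics of multivariate normal distributions are given by a matrix exponential (Eriksen, 1987), and those of gamma distributions reduce to quadratures. Otherwise one resorts to bounds and approximations (Nielsen, 2024).

This work concerns beta distributions. Le Brigant, Guigui, Rebbah and Puechmorel (2021) proved that their Fisher geometry is negatively curved and used it to classify histograms. They solve the geodesic equation numerically, for lack of a closed form, and observe that the symmetric distributions form a geodesic. Later studies treat Dirichlet distributions (Le Brigant, Preston and Puechmorel, 2021) and finer properties of the curvature (Qi, 2026; Cortés Oyarce and Petrache, 2026). The metric is built from the gamma function, which satisfies no algebraic differential equation (Hölder, 1887). Does the distance have a similar property, even when the gamma function and all other meromorphic functions are allowed as coefficients? To our knowledge this has not been asked, and no obstruction to a closed form was known.

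In Section 2 we answer positively, for beta and Dirichlet distributions alike. We continue the geodesic of symmetric distributions to complex parameters. Far along the negative axis the metric becomes trigonometric, and the branching of the nearby geodesics can be computed by hand. In Section 3 we deduce that there is no closed form, in a sense wide enough to cover all the formulas cited above. We also rule out conservation laws polynomial in the velocity, whose absence was proved for generic metrics by Kruglikov and Matveev (2016).

The use of branching along a particular solution is due to Ziglin (1982). It was extended to higher order by Morales-Ruiz, Ramis and Simó (2007), and applied to geodesics of algebraic surfaces by Waters (2012). The closest earlier work is on the irreducibility of the Painlevé equations (Cantat and Loray, 2009; Casale, 2009; Casale and Weil, 2018). We borrow from Casale and Weil the principle that a large linear group and one nonlinear obstruction force maximal transcendence. Their theorem concerns rational vector fields on algebraic threefolds, whereas our equations are transcendental and of any dimension. Counting derivatives to exclude superpositions goes back to Ostrowski (1920) and Kolchin (1964).

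## 2. Transcendence of the Fisher distance

### 2.1 The eikonal equations

Fix $n\ge 2$ and let $\Theta=(\mathbb R_+^*)^n$. The Dirichlet distribution with parameter $x\in\Theta$ has density proportional to $\prod_i t_i^{x_i-1}$ on the simplex. Beta distributions correspond to $n=2$. The Fisher metric $g$ is the case $A=\psi'$, the trigamma function, of

$$ds^2=\sum_i A(x_i)\,dx_i^2-A\Big(\sum_i x_i\Big)\Big(\sum_i dx_i\Big)^2. \tag{1}$$

It is complete and negatively curved (Le Brigant, Preston and Puechmorel, 2021, Theorems 6 and 10). The exponential map at each point is therefore a diffeomorphism, and the distance $d_F(x,y)$ is real analytic on the connected set $\{x\neq y\}$. There it satisfies the eikonal equations

$$\sum_{i,j}g^{ij}(x)\,\partial_{x_i}d_F\,\partial_{x_j}d_F=1,\qquad \sum_{i,j}g^{ij}(y)\,\partial_{y_i}d_F\,\partial_{y_j}d_F=1. \tag{2}$$

Their coefficients belong to the field $\mathcal M$ of meromorphic functions on $\mathbb C^{2n}$, that is, of quotients of entire functions. They determine the derivatives in $x_1$ and $y_1$ algebraically from the others. We reserve the notation $\partial^\alpha$, with $\alpha\in\mathbb N^{2n-2}$, for derivatives in the remaining variables $x_2,\dots,x_n,y_2,\dots,y_n$.

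### 2.2 Holonomy of the diagonal

By symmetry, the diagonal $x_1=\dots=x_n$ is a geodesic of (1). Write $x_i=u+v_i$, with $v$ in the hyperplane $V=\{\sum_i v_i=0\}$. The nearby geodesics are graphs $v(u)$, and are the extremals of

$$L=\Big(\sum_i A(u+v_i)(1+v_i')^2-n^2A(nu)\Big)^{1/2}.$$

At $v=v'=0$ we have $L=N$, where

$$N^2=nA(u)-n^2A(nu), \tag{3}$$

and the Hessian of $L$ in $v'$ is $A(u)/N$ times the identity.

For $A$ meromorphic on $\mathbb C$, let $X$ be the Riemann surface of the solutions $(u,N)$ of (3) at which $A(u)$ and $A(nu)$ are finite and $A(u)N\ne0$. When $A=\psi'$, the function $N^2$ goes from $-\infty$ to $+\infty$ on $(-1/n,0)$. It thus has a zero of odd order, and $X$ is connected. The same holds for $A=1/\sin^2$, using $(-\pi/n,0)$.

The Legendre transform of $L$ is a Hamiltonian system with time $u$ on $W=V_{\mathbb C}\times V_{\mathbb C}$. It is holomorphic near $X\times\{0\}$, and $0$ is an equilibrium. Its flow along a path of $X$ is a germ of symplectic map of $(W,0)$. Loops at a base point give the *holonomy group*. Let $G_k$ be the Zariski closure of its image in the algebraic group of $k$-jets of such germs. Up to conjugacy, $G_k$ does not depend on the base point.

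**Proposition 1.** *For the Fisher metric, there is $c>0$ such that $\dim G_k\ge c\,k^{2n-2}$ for all large $k$.*

This is the order of growth of the group of all symplectic $k$-jets. The proof, in Appendix A, rests on the limit

$$\psi'(x-m)=\sum_{j\ge -m}\frac1{(x+j)^2}\longrightarrow\frac{\pi^2}{\sin^2\pi x}\qquad(m\in\mathbb N,\ m\to\infty), \tag{4}$$

which is locally uniform on $\mathbb C\setminus\mathbb Z$.

### 2.3 Algebraic independence

The distance is a generating function of this Hamiltonian flow, so relations between its derivatives constrain the holonomy. This leads to our main result, proved in Appendix B.

**Theorem 1.** *For every $n\ge2$, the functions $\partial^\alpha d_F$, $\alpha\in\mathbb N^{2n-2}$, are algebraically independent over $\mathcal M$.*

For beta distributions, this says that no nonzero polynomial in the functions

$$\frac{\partial^{i+j}}{\partial x_2^i\,\partial y_2^j}\,d_F\big(B(x_1,x_2),B(y_1,y_2)\big),\qquad i,j\ge0,$$

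with coefficients meromorphic on $\mathbb C^4$, vanishes on a nonempty open set. The result is optimal, since by (2) every other partial derivative is algebraic over $\mathcal M$ and these.

## 3. Applications to closed forms

### 3.1 A class of closed forms

Consider an analytic function on a connected open set, in any number of variables. We say that it has *type at most $m$* if its partial derivatives of order at most $k$ generate a field of transcendence degree $O(k^m)$ over $\mathbb C$. For maps, we require this of each component.

**Proposition 2.** *Let $m\ge1$. The class of functions of type at most $m$ contains the polynomials and all analytic functions of at most $m$ variables. It is stable under:*

1. *differentiation and composition;*
2. *taking an analytic solution $h$ of a system $\partial h/\partial z_j=f_j(z,h)$ that prescribes all first derivatives, with the $f_j$ in the class;*
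3. *taking a primitive, in one variable, of a function of $m+1$ variables.*

Item 2 covers primitives of closed 1-forms, compatible linear systems and the implicit function theorem. Thus type at most one already allows algebraic functions, all special functions of one variable, integrals with one parameter, and any finite number of nondegenerate implicit equations.

For example, the gamma family with shape $a$ and log-mean $\theta$ has the metric $(\psi'(a)-1/a)\,da^2+a\,d\theta^2$. Near a pair with $a<\tilde a$ and $\theta=\tilde\theta$, its distance is the critical value in $c$ of

$$c(\tilde\theta-\theta)+\int_a^{\tilde a}\sqrt{(\psi'(b)-1/b)(1-c^2/b)}\;db,$$

and so has type at most one. The trigamma function is therefore no obstacle in itself.

### 3.2 Distance and geodesics

**Corollary 1.** *On no nonempty open set is there a representation*

$$d_F(x,y)=f\big(\mu(x,y),\,a(x),\,b(y)\big),$$

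*with $f$ of type at most $2n-3$, $\mu$ a finite tuple of elements of $\mathcal M$, and $a,b$ arbitrary analytic maps to finite-dimensional spaces. The exponential map $(x,w)\mapsto\exp_x w$ does not have type at most $2n-3$ on any nonempty open set.*

For beta distributions $2n-3=1$, so all the closed forms above are excluded. Since $a$ and $b$ are arbitrary, no analytic change of parameters can help. Neither can an analytic embedding into a space whose distance has a closed form, such as a hyperbolic space or a cone of covariance matrices.

### 3.3 Conservation laws

The formula for gamma distributions comes from the conserved quantity $c=a\dot\theta$. Beta and Dirichlet distributions have no analogue.

**Corollary 2.** *Let $J(x,\xi)=f(a(x),\xi)$ be a first integral of the geodesic flow on a connected open subset of the unit cotangent bundle, with $a$ analytic and $f$ of type at most $2n-3$. Then $J$ is constant. In particular, every Killing tensor on a connected open subset of $\Theta$ is a constant multiple of a power of $g$.*

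The statements of this section are proved in Appendix C.

## 4. Conclusion

We have shown that the Fisher distance between beta or Dirichlet distributions has as many algebraically independent derivatives as a Riemannian distance can have. This separates these families from the normal and gamma families, and explains why their geodesics have had to be computed numerically. The result concerns the general geodesic: particular ones, such as the diagonal, may still be found by quadrature. It does not exclude infinite series or integrals depending on many parameters. Finding such representations with guaranteed error is a natural next step.

## Appendix A. Proof of Proposition 1

We first compute the holonomy of the trigonometric metric up to the first nonlinear order. We then transfer the result to the Fisher metric, and reach the higher orders by taking brackets.

### A.1 The group of low-order jets

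Write $(q,p)$ for the points of $W$ and set $s_{ab}=\sum_i q_i^ap_i^b$, so that $s_{10}=s_{01}=0$. The Poisson bracket of $W$ satisfies

$$\{s_{ab},s_{cd}\}=(ad-bc)\,s_{a+c-1,b+d-1}-\frac1n\big(ad\,s_{a-1,b}\,s_{c,d-1}-bc\,s_{a,b-1}\,s_{c-1,d}\big). \tag{5}$$

Let $S^m$ be the span of the $s_{ab}$ with $a+b=m$, and put

$$r=4\ \text{ if } n=2,\qquad r=3\ \text{ if } n\ge3.$$

Then $S^2\simeq\mathfrak{sl}_2$, and $q^ap^b\mapsto s_{ab}$ identifies the irreducible module of binary forms of degree $r$ with $S^r$. The permutation-invariant polynomials with terms of degrees $2$ to $r$ form the space $S^2\oplus S^r$. (For $n=2$, invariant means even.)

Since $V$ is irreducible under permutations, the $(r-1)$-jets of equivariant symplectic germs form the group

$$\mathcal G=SL_2(\mathbb C)\ltimes S^r,$$

in which $Q\in S^r$ acts by its time-one flow $\chi_Q$. We have $G_{r-1}\subset\mathcal G$, and $\mathcal G$ acts affinely on $\mathcal G/SL_2\simeq S^r$.

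**Lemma 1.** *Let $G$ be a proper algebraic subgroup of $\mathcal G$. If $G$ projects onto $SL_2$, it fixes a point of $\mathcal G/SL_2$. Otherwise it acts reducibly on binary sextics.*

*Proof.* In the first case $G\cap S^r$ is a proper submodule, hence zero. So $G\simeq SL_2$, and an affine action of $SL_2$ has a fixed point by complete reducibility. In the second case the image of $G$ is triangularizable, or has an abelian subgroup of index two, or is a binary polyhedral group. Its irreducible representations have dimension at most $6$, whereas the sextics have dimension $7$. ∎

### A.2 The trigonometric metric

**Lemma 2.** *For $A=1/\sin^2$, we have $G_{r-1}=\mathcal G$.*

*Proof.* Equivariant changes of canonical coordinates or of transversal sections that are single-valued on $X$ only conjugate $G_{r-1}$ in $\mathcal G$. We use them freely. A dot denotes differentiation in arc length along the diagonal, $dt=N\,du$.

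**Step 1: the Hamiltonian for $n\ge3$.** Put

$$\rho=\frac1{N\sin u},\qquad\text{so that}\qquad \rho^{-2}=n-\frac{n^2\sin^2u}{\sin^2nu}.$$

Let $\varepsilon_i=\int_u^{u+v_i}dx/\sin x$, and write $\varepsilon_i=q_i+Z/n$ with $q\in V_{\mathbb C}$. Inverting the integral gives

$$v_i=\sin u\,\big(\varepsilon_i+\tfrac12\varepsilon_i^2\cos u+\tfrac16\varepsilon_i^3\cos2u+\cdots\big).$$

The condition $\sum_i v_i=0$ therefore yields

$$Z=-\tfrac12s_{20}\cos u-\tfrac16s_{30}\cos 2u+O(|q|^4).$$

In these coordinates $L^2=N^2+|q'|^2+2Z'/\sin u+Z'^2/n$, where $Z'$ is the total derivative. Up to terms of order four,

$$L\,du=\big(1+\tfrac12|\dot q|^2+\rho\dot Z\big)\,dt.$$

Removing the total derivative $d(t+\rho Z)$, we find the Hamiltonian $H_2+H_3+\cdots$, with

$$H_2=\tfrac12(s_{02}+Ks_{20}),\quad H_3=\kappa s_{30},\quad K=-\dot\rho\cos u,\quad \kappa=-\tfrac16\dot\rho\cos2u. \tag{6}$$

**Step 2: the Hamiltonian for $n=2$.** The curvature formula in Appendix B of Le Brigant, Guigui, Rebbah and Puechmorel (2021) is an identity valid for any $A$. With $F=A/A'$, it reads

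$$K=\frac{A'(x_1)A'(x_2)A'(x_1+x_2)}{4(\det g)^2}\big(F(x_1)+F(x_2)-F(x_1+x_2)\big).$$

Here $x_1+x_2=2u$, the last factor equals $\frac12\tan x_1\tan x_2\tan 2u$, and $\det g=2\cos2u/(\sin x_1\sin x_2\sin^22u)$. With $z=\cos 2u$, we obtain

$$K=\tfrac14(1-z^{-2}),\qquad N^2=\frac{4z}{1-z^2},\qquad \dot z^2=\frac{(1-z^2)^2}{z}. \tag{7}$$

Write $x_{1,2}=u\pm v$. The unit normal $2^{-1/2}\sin u\,\partial_v$ to the diagonal is single-valued, so we may use Fermi coordinates $(t,q)$. The metric becomes $dq^2+f^2dt^2$, with $f_{qq}=-Kf$, and $f=1$, $f_q=0$ on the diagonal. Hence

$$f=1-\tfrac12Kq^2+\tfrac1{24}(K^2-K_{qq})q^4+\cdots,$$

with coefficients evaluated at $q=0$. The Hamiltonian $-f\sqrt{1-p^2}$ has the terms

$$H_2=\tfrac12(p^2+Kq^2),\qquad H_4=\tfrac18p^4-\tfrac14Kq^2p^2+\tfrac1{24}(K_{qq}-K^2)q^4.$$

For $P=\frac18qp^3+\frac1{24}Kq^3p-\frac1{96}\dot Kq^4$, one checks that

$$H_4-\dot P-\{P,H_2\}=\kappa q^4,\qquad \kappa=\tfrac1{96}(\ddot K+4K_{qq}). \tag{8}$$

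On the diagonal $u_q=0$, $v_q^2=1/(2A)$ and $\Gamma^u_{vv}=A'/N^2$, so that $u_{qq}=\cot u/N^2$. Together with (7), this gives

$$K_{qq}=\frac{(z^2-1)(z+1)}{4z^4},\quad \ddot K=\frac{(z^2-1)(7-3z^2)}{4z^5},\quad \kappa=\frac{(z^2-1)(z^2+4z+7)}{384\,z^5}. \tag{9}$$

For every $n\geq 2$, neither $K$ nor $\kappa$ vanishes identically.

**Step 3: the singular points.** These Hamiltonians descend to $Y=X/2\pi\mathbb Z$. The holonomy group of $X$ contains the commutator subgroup of that of $Y$. Since $\mathcal G$ is its own commutator subgroup, it suffices to prove that the holonomy of $Y$ is Zariski dense in $\mathcal G$.

Let $\zeta=e^{\mathrm iu}$. Then $Y$ is a compact Riemann surface $\bar Y$, a double cover of the $\zeta$-sphere, with finitely many points removed. By (6), (7) and (9), these points are of three kinds.

**(a)** Where $\sin nu=0$, the function $N$ has a simple pole and $\rho$ is holomorphic. So $d/dt$ preserves the order of a zero or pole, and $K$ and $\kappa$ vanish.

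**(b)** Over $\zeta=0$, we have $\rho^{-2}=n+O(\zeta^{2n-2})$ and $dt=2\,d\zeta/(\rho(\zeta^2-1))$. So $t$ is a local coordinate, $\dot\rho=O(\zeta^{2n-3})$, and $K$ and $\kappa$ are holomorphic. The same holds over $\zeta=\infty$.

**(c)** Where $N^2$ has a zero $u_0$ of order $m$, measure $t$ from that point. Then $t\asymp(u-u_0)^{1+m/2}$ and $\rho\asymp(u-u_0)^{-m/2}$, so $\dot\rho=o(t^{-2})$. For $n=2$ we have $z\asymp t^{2/3}$. In all cases $K=o(t^{-2})$ and $\kappa=o(t^{-r-1})$. These estimates can be differentiated, since the functions are meromorphic on $\bar Y$.

**Step 4: the linear part.** The linear holonomy is the monodromy of $\ddot q+Kq=0$. This equation is invariant under $N\mapsto-N$, and descends to a Fuchsian equation on the $\zeta$-sphere. Its exponents are $(0,0)$, $(0,1)$ and $(0,1+m/2)$ at points of kinds (a), (b) and (c) respectively.

Suppose that its monodromy on the sphere is reducible. Then for some nonzero solution $q$, the form $dq/q$ is rational, with simple poles and nonnegative residues. The residue theorem forces $q$ to be constant, which is impossible since $K\not\equiv0$.

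The monodromy is therefore irreducible. Equal exponents at a point of kind (a) produce a logarithm, hence a nontrivial unipotent element. By irreducibility, some conjugate of it has a different fixed line. The squares of these two elements come from loops of $Y$ and generate a Zariski dense subgroup of $SL_2$.

**Step 5: the nonlinear part.** Suppose that the holonomy of $Y$ is not dense in $\mathcal G$. By Step 4 and Lemma 1, it fixes a coset $\chi_Q SL_2$. Transporting this coset by the flow gives a single-valued $Q:Y\to S^r$ with

$$\dot Q+\{Q,H_2\}=H_r.$$

Regard $Q$ as a binary form $\sum_jQ_jq^{r-j}p^j$, after subtracting $P$ if $n=2$. By (6) and (8), the right-hand side becomes $\kappa q^r$. With $Q_{-1}=Q_{r+1}=0$, we get

$$\dot Q_j+(r-j+1)Q_{j-1}-(j+1)KQ_{j+1}=\kappa\,\delta_{j0},\qquad 0\le j\le r.$$

Eliminating $Q_{r-1},\dots,Q_0$ leaves one equation for $\phi=Q_r$:

$$\phi^{(r+1)}+\sum_{j=2}^{r+1}c_j\,\phi^{(r+1-j)}=(-1)^rr!\,\kappa. \tag{10}$$

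Here $c_j$ is a polynomial in the $t$-derivatives $K^{(l)}$, homogeneous of degree $j$ when $K^{(l)}$ is given degree $l+2$. Thus $c_j$ vanishes at points of kind (a), is holomorphic at those of kind (b), and is $o(t^{-j})$ at those of kind (c). All singularities of (10) are regular, so the single-valued solution $\phi$ is meromorphic on $\bar Y$.

At a pole of $\phi$, the term $\phi^{(r+1)}$ would dominate the left-hand side of (10). It would have a pole in cases (a) and (b), and would grow faster than $t^{-r-1}$ in case (c). Each possibility contradicts the behaviour of $\kappa$. So $\phi$ is constant, and $\kappa$ is a constant multiple of $c_{r+1}$.

If $n\ge3$, the automorphism $(u,N)\mapsto(u+\pi,N)$ preserves $dt$ and $K$, hence $c_4$, but changes the sign of $\kappa$. If $n=2$, the automorphism $(u,N)\mapsto(u,-N)$ preserves $\kappa$ but changes the sign of $c_5$, which is a combination of $K^{(3)}$ and $K\dot K$. In both cases $\kappa\equiv0$, a contradiction. ∎

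### A.3 Return to the Fisher metric

**Lemma 3.** *For $A=\psi'$, we have $G_{r-1}=\mathcal G$.*

*Proof.* By rescaling, Lemma 2 also holds for $A=\pi^2/\sin^2\pi x$. Fix a base point on the corresponding surface. By (4), the Fisher Lagrangian translated by $u\mapsto u-m$ converges to the trigonometric one, uniformly near any compact path. For large $m$, a given loop thus determines a loop on the Fisher surface, by choosing the nearby branch of $N$, and the holonomies converge. Hence every jet of trigonometric holonomy is a limit of elements $\gamma_m\in\Gamma_m$, where $\Gamma_m\subset\mathcal G$ is the Fisher holonomy at the translated base point.

Let $\mathcal K$ be the disjoint union of the projective completion of the affine space $\mathcal G/SL_2$ and the Grassmannians of nonzero proper subspaces of binary sextics. It is compact, and $\mathcal G$ acts on it continuously, with no fixed point.

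If the lemma fails, none of the conjugate groups $\Gamma_m$ is dense. By Lemma 1, each of them fixes a point of $\mathcal K$. An accumulation point of these points is fixed by the trigonometric holonomy, hence by its Zariski closure $\mathcal G$. This is a contradiction. ∎

### A.4 Higher jets

For $k\ge r-1$, the Lie algebra of $G_k$ consists of Hamiltonians with terms of degrees $2$ to $k+1$, under the truncated Poisson bracket. Their lowest-order terms span a graded Lie algebra of the same dimension, which contains $S^2$ and $S^r$ by Lemma 3. Let $\mathfrak g$ be the Lie algebra of polynomials generated by $S^2$ and $S^r$, and $\mathfrak g_{\le k}$ its part of degree at most $k$. Then

$$\dim G_k\ge\dim\mathfrak g_{\le k+1},$$

and Proposition 1 follows from the next lemma. Its proof obtains products from brackets, a device familiar in Andersén–Lempert theory. See Andrist and Huang (2023) for a related generation theorem.

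**Lemma 4.** *There is $c>0$ such that $\dim\mathfrak g_{\le k}\ge ck^{2n-2}$ for all large $k$.*

*Proof.* If $n=2$, the brackets $\{S^4,S^{2j}\}$ span a nonzero submodule of the irreducible module $S^{2j+2}$. So $\mathfrak g$ contains all forms of positive even degree, and we are done.

Let $n\ge3$. By (5), $\mathfrak g$ contains

$$C=s_{20}s_{02}-s_{11}^2=\frac n{12}\big(3\{s_{21},s_{12}\}-\{s_{30},s_{03}\}\big).$$

Fix a ball $U$ of real points of $W$ on which $C>0$, and put $R=\sqrt C$. Let $\mathcal R$ be the Poisson algebra of functions on $U$ generated by the complex polynomials and $R^{\pm1}$. The derivation $\delta=\{\cdot,R\}$ annihilates $S^2$ and $R$, and satisfies

$$\delta q=\frac{s_{20}p-s_{11}q}R,\qquad \delta p=\frac{s_{11}p-s_{02}q}R,\qquad \delta^2q=-q,\quad\delta^2p=-p.$$

Say that $f$ has *weight* $a$ if $\delta f=\mathrm iaf$. Every $f\in\mathcal R$ is then a finite sum of components $f_a$ of integer weights. Forms of odd degree have only odd weights, and weights add under products and brackets.

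Let $\mathfrak k$ be the set of $f\in\mathcal R$ each of whose jets, at each point of $U$, is the jet of some element of $\mathfrak g$. It is a Lie algebra containing $\mathfrak g$. For $f\in\mathfrak k$ and a polynomial $T$ in one variable,

$$T(\{\cdot,C\})f=\sum_aT(2\mathrm iaR)f_a\in\mathfrak k .$$

At a given point the numbers $2\mathrm iaR$ are distinct, so we can prescribe the jets of $T$ at them by Hermite interpolation. It follows that $f_a\in\mathfrak k$, and that $Rf_a\in\mathfrak k$ when $a\ne0$. For $f,h\in\mathfrak k$ of nonzero weights $a,b$, we deduce

$$\mathrm i(a+b)fh=\{f,Rh\}-\{Rf,h\}\in\mathfrak k. \tag{11}$$

The span $\mathfrak k_+$ of the elements of $\mathfrak k$ of positive weight is therefore closed under products as well as brackets. It is nonzero, because $s_{30}$ is real, has only odd weights, and conjugation reverses weights. Its field of fractions $\mathbb F$ is closed under brackets. By (11), applied with $f$ of large weight, $\mathbb F$ contains every element of $\mathfrak k$ of nonzero weight. In particular it contains $S^3$ and $\{S^3,C\}$.

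For $f=s_{30},s_{03},s_{21}$, the identities

$$\{f,C\}=s_{02}\{f,s_{20}\}+s_{20}\{f,s_{02}\}-2s_{11}\{f,s_{11}\}$$

form a linear system over $\mathbb F$ for $(s_{02},s_{20},-2s_{11})$, with matrix

$$\begin{pmatrix}0&6s_{21}&3s_{30}\\-6s_{12}&0&-3s_{03}\\-2s_{30}&4s_{12}&s_{21}\end{pmatrix}.$$

This matrix is invertible at $q=e_1-e_3$, $p=e_2-e_3$, where $s_{30}=s_{03}=0$ and $s_{21}=s_{12}=-1$. Hence $S^2\subset\mathbb F$. The relation

$$\{s_{a0},s_{21}\}=a\,s_{a+1,0}-\frac an\,s_{a-1,0}\,s_{20}$$

now gives $s_{a0}\in\mathbb F$ for all $a$, and likewise $s_{0a}\in\mathbb F$.

The $2n-2$ functions $s_{a0},s_{0a}$ with $2\le a\le n$ have generically independent differentials. So the differentials of elements of $\mathfrak k_+$ span the cotangent space at some $w\in U$. Being an algebra, $\mathbb C+\mathfrak k_+$ realizes every jet at $w$. By the definition of $\mathfrak k$, so does $\mathbb C+\mathfrak g$.

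Choose finitely many elements of $\mathbb C+\mathfrak g$ whose Taylor expansions at $w$ begin with the cubic monomials, and let $e$ bound their degrees. Iterated brackets of $j\ge2$ of them lie in $\mathfrak g_{\le ej}$ and vanish to order $j+2$ at $w$. Their terms of degree $j+2$ span a nonzero $Sp(W)$-submodule of the forms of that degree, hence all these forms. Summing over bracket lengths from $2$ to $j$ gives $\dim\mathfrak g_{\le ej}\ge c'j^{2n-2}$ for some $c'>0$. ∎

## Appendix B. Proof of Theorem 1

Let $\omega(k)$ be the transcendence degree over $\mathcal M$ of the field generated by all partial derivatives of $d_F$ of order at most $k$.

**Step 1: $\omega(k+1)\ge\dim G_k$.** Write $x_i=u+v_i$ and $y_i=\tilde u+\tilde v_i$, with $0<u<\tilde u$. Let $\Phi_{u,\tilde u}$ be the flow along the real segment from $u$ to $\tilde u$, with $N>0$. For small $v$ and $\tilde v$, the minimizing geodesic is a graph close to the diagonal, and the first variation formula gives

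$$\Phi_{u,\tilde u}(v,-\partial_vd_F)=(\tilde v,\partial_{\tilde v}d_F).$$

This identity provides a left inverse of $(v,\tilde v)\mapsto(v,-\partial_vd_F)$, which is thus a local diffeomorphism at $0$. The entries of the $k$-jet $j^k\Phi_{u,\tilde u}$ at $0$ are therefore rational functions of the derivatives of $d_F$ of order at most $k+1$, restricted to $v=\tilde v=0$.

Put $e=\dim G_k$. We claim that these entries have transcendence degree at least $e$ over the meromorphic functions of $(u,\tilde u)\in\mathbb C^2$. Otherwise, any $e$ of them satisfy a nontrivial polynomial relation with entire coefficients. Fix a real pair $u<\tilde u$ at which none of these finitely many polynomials is zero, and continue the relations in $\tilde u$ along loops of $X$. The coefficients return to their values, while the jet is composed with the holonomy. So the relations hold on the whole coset $G_k\cdot j^k\Phi_{u,\tilde u}$. This is impossible, as a variety of dimension $e$ has $e$ algebraically independent coordinates.

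Some $e$ derivatives of $d_F$ of order at most $k+1$ thus have algebraically independent restrictions. Suppose that these derivatives satisfy a nontrivial relation with entire coefficients on $\mathbb C^{2n}$. Expand it in $(v,\tilde v)$, and take a monomial of lowest degree among those occurring in the coefficients. The coefficient of this monomial is a nontrivial relation between the restrictions, a contradiction. Hence $\omega(k+1)\ge e$.

**Step 2: reduction to the $\partial^\alpha d_F$.** Let $E_k$ be the field of quotients of analytic functions on $\{x\ne y\}$ that are algebraic over $\mathcal M(\partial^\alpha d_F:|\alpha|\le k)$. Differentiation in a variable other than $x_1,y_1$ maps $E_k$ into $E_{k+1}$. By (2), $\partial_{x_1}d_F\in E_1$, so $\partial_{x_1}\partial^\alpha d_F\in E_{k+1}$ for $|\alpha|\le k$. Hence $\partial_{x_1}$ also maps $E_k$ into $E_{k+1}$, and so does $\partial_{y_1}$. It follows that $\omega(k)$ is the transcendence degree of $E_k$ over $\mathcal M$.

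**Step 3: counting.** Order the multi-indices by length, then lexicographically. If the theorem fails, some $\partial^\beta d_F$ is algebraic over the field generated by $\mathcal M$ and the earlier derivatives. Differentiating minimal polynomials shows that the same is true of every $\partial^{\beta+\gamma}d_F$. Therefore

$$\omega(k)\le\#\{\alpha:|\alpha|\le k,\ \alpha\notin\beta+\mathbb N^{2n-2}\}=O(k^{2n-3}).$$

This contradicts Step 1 and Proposition 1. ∎

## Appendix C. Proofs of Proposition 2 and the corollaries

*Proof of Proposition 2.* A function of $m$ variables has $O(k^m)$ derivatives of order at most $k$, and a polynomial has finitely many nonzero ones. Stability under differentiation is clear.

The derivatives of $f\circ h$ of order at most $k$ are polynomials in those of $h$ and in those of $f$ evaluated at $h$. Substitution preserves polynomial relations, so it does not increase the transcendence degree. This proves item 1.

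In item 2, the derivatives of $h$ of order at most $k$ are polynomials in $h$ and in the derivatives of the $f_j$ of order less than $k$, evaluated at $(z,h)$. In item 3, the only new derivatives are the $O(k^m)$ that do not involve the variable of integration. ∎

*Proof of Corollary 1.* Given such a representation, the $\partial^\alpha d_F$ with $|\alpha|\le k$ are polynomials over $\mathcal M$ in the derivatives of $f$ of order at most $k$, evaluated at $(\mu,a,b)$, and in $O(k^{n-1})$ derivatives of $a$ and $b$. Since $n-1\le2n-3$, their transcendence degree over $\mathcal M$ is $O(k^{2n-3})$. By analytic continuation, this contradicts Theorem 1.

If the exponential map had type at most $2n-3$ on an open set, item 2 of Proposition 2 would give the same bound for $(x,y)\mapsto\log_xy$. It would then hold for $d_F=|\log_xy|_x$ on an open set, which we have just excluded. ∎

*Proof of Corollary 2.* After shrinking the domain, use $(x,\xi_2,\dots,\xi_n)$ as coordinates. This preserves the form of $J$, because $\xi_1$ is algebraic in the other $\xi_j$ and the $g^{ij}(x)$. If $J$ depends only on $x$, its differential vanishes on an open cone of directions, and $J$ is constant. Otherwise we may assume that $\partial J/\partial\xi_2\ne0$.

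On an open set of pairs of nearby points, invariance under the flow gives

$$J(x,-\partial_xd_F)=J(y,\partial_yd_F). \tag{12}$$

Let $D_k$ be the field generated by the derivatives of $J$ of order at most $k$ in the variables other than $x_1$, evaluated at these two covectors. As above, it has transcendence degree $O(k^{2n-3})$.

Apply $\partial^\alpha$ to (12), with $1\le|\alpha|<k$. This expresses $\partial_{x_2}\partial^\alpha d_F$ rationally over $D_k$ through derivatives $\partial^\beta d_F$ that have lower order, or the same order and fewer differentiations in $x_2$. By induction, all the $\partial^\beta d_F$ with $|\beta|\le k$ lie in the field generated by $D_k$, by $\partial_{x_2}d_F$, and by the $O(k^{2n-3})$ of them that do not involve $x_2$. This contradicts Theorem 1.

Finally, Killing tensors of an analytic metric are analytic, being parallel sections of an analytic linear connection (Kruglikov and Matveev, 2016, Theorem 8). A Killing tensor of degree $l$ thus defines a first integral of the stated form, with $f$ polynomial. It is constant on the unit cotangent bundle, so it is a constant multiple of $|\xi|^l$. This means a multiple of $g^{l/2}$ if $l$ is even, and zero if $l$ is odd. ∎
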